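# A Short Proof of the MA-LDP Regret Bound from the Azuma–Hoeffding Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives an elementary proof of the main regret theorem for MA-LDP, a locally differentially private algorithm for multi-agent reinforcement learning. Earlier analyses of such algorithms combine a self-normalized martingale inequality with separate tail bounds for random matrices and vectors. We show that none of these is needed: the shift that keeps the noisy Gram matrix positive definite is large enough to absorb the transition noise as well. The only result we cite is the scalar Azuma–Hoeffding inequality. The proof covers every symmetric noise distribution and attains the stated constants.

The original statement needs one substantive correction. Its proof treats the joint action as greedy for every agent, and we show that the theorem is false for the printed max-min rule. Our bound holds for any joint policy fixed before each episode, with an extra term that vanishes under greedy play.

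## 1 Introduction

In locally differentially private (LDP) reinforcement learning, a server learns from statistics that users have perturbed with noise. Anonymous (2025), called *the source* below, proposes the MA-LDP algorithm for $n$ cooperating agents. Its main result, Theorem 1, concerns $K$ episodes of length $H$ and features of dimension $nd$. It states that, with probability at least $1-\alpha$,

$$R_K\le H\beta_K\sqrt{2ndK\log(1+K/\lambda)}+4H\sqrt{2KH\log(2H/\alpha)}. \tag{1}$$

Here $\lambda$ is the ridge parameter. For noise of scale $\sigma$, an absolute constant $c$ and $T=KH$, the confidence radius (equation 31 of the source) is

$$\beta_k=c\,(nd)^{3/4}\sqrt{\sigma}\,k^{1/4}\log(ndT/\alpha). \tag{2}$$

The deepest step in the known proofs bounds the transition noise in a random norm, the one defined by the inverse Gram matrix. Under LDP this step can be dropped. Privacy noise accumulates at rate $\sqrt k$, so the server must shift the Gram matrix by order $\sqrt k$. In the *Euclidean* norm, transition noise also accumulates at rate $\sqrt k$. The two noises can therefore be added and treated as one bounded martingale.

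Our contributions are the following.

**(a) One concentration inequality.** We prove (1), with the radius (2), from Azuma–Hoeffding and elementary linear algebra.

**(b) One proof for all noise mechanisms.** A truncation reduces unbounded noise to bounded noise, so only the tail of a single noise entry matters.

**(c) A precise statement.** We state the hypotheses that the original argument uses implicitly. We show that the hypothesis on action selection cannot be dropped, and give a team rule that does not need it.

### 1.1 Related Works

MA-LDP descends from value-targeted regression (Jia et al., 2020; Ayoub et al., 2020). Shifting a privatized Gram matrix is due to Shariff and Sheffet (2018), and Zheng et al. (2020) use it for LDP bandits. Liao et al. (2021) prove the single-agent counterpart of (1).

The closest and simplest analyses we know are those of Luyo et al. (2021) and Zhou (2022). Luyo et al. already bound the privacy noise and the regularization bias in Euclidean norm. Both papers, however, retain a self-normalized bound (Abbasi-Yadkori et al., 2011) for the transition noise. The source uses the Bernstein version of Zhou et al. (2021). Chen et al. (2025) obtain faster rates for private linear bandits with a different algorithm.

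Our contribution is the removal of self-normalization and the resulting uniform treatment of all the noise. The remaining devices are standard, and we reprove them. Optimism and telescoping follow the papers above. The determinant argument is the elliptical potential argument (Dani et al., 2008; Abbasi-Yadkori et al., 2011). The sphere net is as in Vershynin (2012), and truncation is classical.

## 2 Preliminaries

**Notation:** Put $D=nd$ and $T=KH$, and fix $\lambda>0$ and $\alpha\in(0,1)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_A=\sqrt{x^\top Ax}$.

**Multi-agent MDP:** The agents share a finite state space $\mathcal S$ and a finite set $\mathcal A$ of joint actions. The transition kernel at stage $h$ is $\mathbb P_h$.

**Assumption 1.** *We have $\mathbb P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^\star\rangle$ with $\theta^\star_h\in\mathbb R^D$ and $\|\theta_h^\star\|\le\sqrt D$. For every $V:\mathcal S\to[0,H]$, the vector $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ has norm at most $H$.*

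This is Assumption 2 of the source, with the norm bounds from its Section 3 and Appendix C. It gives $\mathbb P_hV=\langle\phi_V,\theta_h^\star\rangle$.

**Value functions:** Before episode $k$, agent $i$ holds reward estimates $r^i_{k,h}:\mathcal S\times\mathcal A\to[0,1]$. In the source they come from a consensus iteration, and their range is assumed tacitly; clipping enforces it. We allow any dependence on earlier episodes. Under these rewards and the true transitions, $V^{\pi,i}_{k,h}$ is the value of a joint policy $\pi$ and $V^{\star,i}_{k,h}$ is the optimal value.

**Performance metric:** Let $\pi_k$ be the joint policy of episode $k$. The regret, as analysed in Appendix E of the source, is

$$R_K=\frac1n\sum_{i=1}^n\sum_{k=1}^K\big(V^{\star,i}_{k,1}-V^{\pi_k,i}_{k,1}\big)(s_{k,1}).$$

**Azuma–Hoeffding inequality** (Hoeffding, 1963; Azuma, 1967): If $X_1,\dots,X_m$ are martingale differences with $|X_t|\le c_t$ for constants $c_t$, then for every $u>0$,

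$$\Pr\Big(\sum_tX_t>\sqrt{2u\textstyle\sum_tc_t^2}\Big)\le e^{-u}. \tag{3}$$

## 3 MA-LDP Algorithm

**Server sub-routine.** Before episode $k$, the server forms, for each $i$ and $h$,

$$\Sigma^i_{k,h}=(\lambda+\eta_k)I+\sum_{j<k}\big(x^i_{j,h}x^{i\top}_{j,h}+W^i_{j,h}\big),\qquad \hat\theta^i_{k,h}=(\Sigma^i_{k,h})^{-1}\sum_{j<k}\big(x^i_{j,h}y^i_{j,h}+\xi^i_{j,h}\big).$$

The summands are the messages of earlier users, and $\eta_k$ is a deterministic shift.

**User sub-routine.** Starting from $V^i_{k,H+1}=0$, agent $i$ computes

$$Q^i_{k,h}=\Big[r^i_{k,h}+\langle\hat\theta^i_{k,h},\phi_{V^i_{k,h+1}}\rangle+\beta_k\|\phi_{V^i_{k,h+1}}\|_{(\Sigma^i_{k,h})^{-1}}\Big]_0^{H+1-h},\qquad V^i_{k,h}(s)=\max_{a\in\mathcal A}Q^i_{k,h}(s,a).$$

The brackets denote clipping. The maximum is over joint actions, as in the source's proof. The agents then play $a_{k,h}=\pi_{k,h}(s_{k,h})$, where $\pi_k$ is any deterministic Markov joint policy fixed before the episode. Their regression data are

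$$x^i_{k,h}=\phi_{V^i_{k,h+1}}(s_{k,h},a_{k,h}),\qquad y^i_{k,h}=V^i_{k,h+1}(s_{k,h+1}).$$

The matrix $W^i_{k,h}$ is symmetric. Its entries on and above the diagonal, and the entries of $\xi^i_{k,h}$, are fresh independent draws from a law $\nu$ symmetric about zero.

Clipping at zero only serves to define the algorithm on every outcome. For the same purpose, we replace $\Sigma^i_{k,h}$ by $I$ if it is not positive definite. Neither convention takes effect on the event $\mathcal E$ below.

**Coordination gap.** Define

$$G_K=\frac1n\sum_{i,k,h}\big(V^i_{k,h}(s_{k,h})-Q^i_{k,h}(s_{k,h},a_{k,h})\big).$$

Step (ii) of equation 59 in the source replaces $\max_aQ^i_{k,h}(s_{k,h},a)$ by the value at the executed action. That proof therefore assumes $G_K=0$.

## 4 Main Results

Let $\bar\lambda=\max\{1,\lambda\}$ and $\ell=\log(16\,nT\,9^D/\alpha)$. Choose a noise level $M$ with

$$M\sqrt D\ge\bar\lambda H^2,\qquad \nu(|w|>M)\le\frac{\alpha}{8nD^2T}. \tag{4}$$

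Choose shifts and radii such that, for all $k\le K$,

$$\eta_k\ge8M\sqrt{k\ell},\qquad 8\sqrt{D(\lambda+2\eta_k)}\le\beta_k\le\beta_K. \tag{5}$$

Both constant and growing shifts are allowed. The three lemmas below assume (4), (5) and Assumption 1.

When $i$ and $h$ are fixed we omit them. The accumulated noise consists of

$$S_k=\sum_{j<k}W_j,\qquad e_k=\sum_{j<k}\Big(x_j\big(y_j-\langle x_j,\theta^\star\rangle\big)+\xi_j\Big).$$

Let $\mathcal E$ be the event that the shift dominates both:

$$\|S_k\|\le\eta_k/2\quad\text{and}\quad\|e_k\|\le\sqrt D\,\eta_k/2\qquad\text{for all }i,k,h.$$

**Lemma 1.** *If $\nu$ is supported on $[-M,M]$, then $\Pr(\mathcal E)\ge1-\alpha/4$.*

The proof is in Appendix A. The next two lemmas are deterministic, and are proved in Appendices B and C.

**Lemma 2.** *On $\mathcal E$, for all $i,k,h$ and at every state-action pair,*

$$0\le Q^i_{k,h}-r^i_{k,h}-\mathbb P_hV^i_{k,h+1}\le\tfrac54\beta_k\|\phi_{V^i_{k,h+1}}\|_{(\Sigma^i_{k,h})^{-1}}.$$

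**Lemma 3.** *On $\mathcal E$, for all $i,h$, we have $\frac54\sum_{k=1}^K\|x_k\|_{\Sigma_k^{-1}}\le\sqrt{2DK\log(1+K/\lambda)}$.*

Summing Lemma 2 along the trajectories gives the regret bound (Appendix D).

**Theorem 1.** *Let $\nu$ be any symmetric law, and suppose that Assumption 1, (4) and (5) hold. With probability at least $1-\alpha$,*

$$R_K\le H\beta_K\sqrt{2DK\log(1+K/\lambda)}+2H\sqrt{2T\log(2/\alpha)}+G_K. \tag{6}$$

*In particular, (1) holds when $G_K=0$.*

It remains to check that the source's radius (2) is admissible. Call $\sigma$ a *scale* of $\nu$ if $\nu(|w|>t\sigma)\le e^{1-t}$ for all $t\ge0$. Any larger number is then also a scale. Put $L=\max\{1,\log(DT/\alpha)\}$, which equals the logarithm in (2) whenever $DT\ge3$.

**Theorem 2.** *Let $\sigma\ge\bar\lambda H^2/\sqrt D$ be a scale of $\nu$. For every $c\ge140$, Theorem 1 applies with*

$$\eta_k=140\,\sigma L^{3/2}\sqrt{kD},\qquad\beta_k=c\,D^{3/4}\sqrt\sigma\,k^{1/4}L.$$

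*If $G_K=0$ and $c$ is fixed, then $R_K=\widetilde O(D^{5/4}H^{1/4}T^{3/4}\sqrt\sigma)$ with probability at least $1-\alpha$.*

The proof is a substitution (Appendix E).

**Remark 1 (parameters).** The source's argument also needs a lower bound on $\sigma$. Its radius is proportional to $\sqrt\sigma$, yet must dominate terms of order $H\sqrt D$ and $\sqrt{\lambda D}$.

Our shift has the order of the one in its Appendix C, up to logarithmic factors, and works for all $i,k,h$ simultaneously. The value $\eta=1$ printed in its Lemma 3 cannot be used. At stage $H$ all $x_j$ vanish, so the diagonal entries of $\Sigma_k$ would be symmetric random walks started at $\lambda+1$.

In the source's pseudocode, each agent maximizes over its own action the minimum of $Q^i_{k,h}$ over the other agents' actions. This does not give $G_K=0$.

**Proposition 1.** *There is a two-agent instance satisfying the source's assumptions on which the max-min rule always has $R_K=G_K\ge(K-1)/32$. Hence (1), with radius (2), is false for that rule.*

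Agents that can pool their $Q$-values may instead use the *team rule*

$$\pi_{k,h}(s)\in\arg\max_a\sum_iQ^i_{k,h}(s,a),\qquad V^i_{k,h}(s)=Q^i_{k,h}(s,\pi_{k,h}(s)).$$

**Proposition 2.** *Under the team rule and the hypotheses of Theorem 1, with probability at least $1-\alpha$, the right side of (1) bounds*

$$\sum_k\max_\pi\frac1n\sum_i\big(V^{\pi,i}_{k,1}-V^{\pi_k,i}_{k,1}\big)(s_{k,1}).$$

*This quantity equals $R_K$ when the agents' reward estimates agree.*

Both propositions are proved in Appendix F. The proof of Theorem 1 uses neither.

## 5 Gaussian and Laplace Noise Adding Mechanisms

In this section and the next, take $\lambda=1$ and privacy parameters $\epsilon,\delta\in(0,1]$. We use the source's noise calibrations.

The standard deviation of a Gaussian law is a scale, because its two-sided tail is at most $e^{-t^2/2}\le e^{1-t}$. The parameter $b$ of a Laplace law is a scale, because $\nu(|w|>tb)=e^{-t}$. Both calibrations, listed in Table 1, exceed $H^2$, so Theorem 2 applies.

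## 6 Uniform and Bounded Laplace Noise Adding Mechanisms

Any law supported on $[-a,a]$ has scale $a$. This covers uniform noise, whose calibration also exceeds $H^2$.

Now condition a Laplace law with parameter $b$ on $[-B,B]$, and let $\zeta$ be the resulting variance. Conditioning lowers the tails of $|w|$, so $m=\min\{b,B\}$ is a scale. The density is at most $1/(2b(1-e^{-B/b}))\le1/m$. Therefore

$$\zeta\ge\int_0^{m/2}2t\,(1-2t/m)\,dt=m^2/12,$$

and $\sqrt{12\zeta}$ is a scale. Theorem 2 applies with this scale when $12\zeta\ge H^4/D$, and otherwise with $\sigma=H^2/\sqrt D$.

| Mechanism | Scale $\sigma$ | Regret when $G_K=0$ |
|---|---|---|
| Gaussian | $4H^3\sqrt{2\log(2.5H/\delta)}/\epsilon$ | $\widetilde O\big(D^{5/4}H^{7/4}T^{3/4}\log^{1/4}(2H/\delta)/\sqrt\epsilon\big)$ |
| Laplace | $4H^3\sqrt D/\epsilon$ | $\widetilde O\big(D^{3/2}H^{7/4}T^{3/4}/\sqrt\epsilon\big)$ |
| Uniform | $4H^3\sqrt{\log(2H/\delta)}$ | $\widetilde O\big(D^{5/4}H^{7/4}T^{3/4}\log^{1/4}(2H/\delta)\big)$ |
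| Bounded Laplace ($12\zeta\ge H^4/D$) | $\sqrt{12\zeta}$ | $\widetilde O\big(D^{5/4}H^{1/4}T^{3/4}\zeta^{1/4}\big)$ |

Table 1: Theorem 2 applied to the four mechanisms.

The first, third and fourth rows are the rates in Theorems 3, 7 and 9 of the source. Its Theorem 5 states $D^{5/4}$ for Laplace noise, and we do not obtain that exponent. Its own formula (2) also gives $D^{3/2}$: the factor $\sqrt D$ in $b$ is lost in passing to its equation 33.

## 7 Comparison with Earlier Proofs

| Step | Earlier proofs | This proof |
|---|---|---|
| Transition noise | Self-normalized martingale inequality | Inequality (3), applied to $v^\top e_k$ |
| Vector privacy noise | Separate norm bound | Already part of $e_k$ |
| Matrix privacy noise | Cited random-matrix bound | Inequality (3), applied to $v^\top S_kv$ for the same vectors $v$ |
| Confidence radius | Sum of separately bounded terms | One Euclidean estimate |
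| Sum of bonuses | Elliptical potential lemma | Same determinant identity, with no truncation of the bonuses |

Table 2: The steps of the source and of the single-agent analyses, and their replacements.

The large shift also gives the leading constant in (1). The source's argument produces an extra factor of 2, which appears in its equation 63 and is then omitted. Here Lemmas 2 and 3 together cost $(5/4)^{3/2}<\sqrt2$. Finally, we do not use the source's stochastic-approximation lemma, because the reward estimates cancel in the regret.

## 8 Discussions

**Conclusions.** The regularization forced by local privacy makes self-normalized concentration unnecessary for the MA-LDP bound. Once the shift dominates the accumulated noise, the confidence bound follows directly from the normal equations.

**Future Works.** It would be useful to find a rule that keeps $G_K$ sublinear using only communication between neighbours.

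**Limitations.** As in the source, regret is measured with the agents' estimated rewards. Our argument needs a shift of order $\sqrt k$, so it does not give the $\sqrt K$ rates available without local privacy. We do not use or verify the source's privacy theorems. In particular, bounded additive noise cannot give pure LDP, since distinct translates of its law have different supports.

# Appendix

## A Proof of Lemma 1

Let $\mathcal N$ be a maximal set of unit vectors in $\mathbb R^D$ with pairwise distances greater than $1/4$. The balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N|\le9^D$.

Every unit vector $u$ is within $1/4$ of some $v\in\mathcal N$. For a symmetric matrix $S$ and a vector $e$, we then have

$$|u^\top Su-v^\top Sv|=|(u-v)^\top S(u+v)|\le\|S\|/2,\qquad |u^\top e-v^\top e|\le\|e\|/4.$$

Maximizing over $u$ gives

$$\|S\|\le2\max_{v\in\mathcal N}|v^\top Sv|,\qquad\|e\|\le\tfrac43\max_{v\in\mathcal N}|v^\top e|. \tag{7}$$

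Fix $i,k,h$ and $v\in\mathcal N$.

**Bounding $S_k$.** The quantity $v^\top S_kv$ is a weighted sum of independent centred noise entries, each bounded by $M$. Within one episode the squared weights sum to $\sum_pv_p^4+4\sum_{p<q}v_p^2v_q^2\le2$. By (3), except with probability $2e^{-\ell}$,

$$|v^\top S_kv|\le2M\sqrt{k\ell}.$$

**Bounding $e_k$.** The function $V^i_{j,h+1}$ is fixed before episode $j$. Given the history up to $(s_{j,h},a_{j,h})$, the variable $y_j\in[0,H]$ therefore has mean $\langle x_j,\theta^\star\rangle$. Since $\xi_j$ is fresh and centred, the summands of $e_k$ are martingale differences across episodes. Their norms are at most $H^2+M\sqrt D\le2M\sqrt D$. By (3), except with probability $2e^{-\ell}$,

$$|v^\top e_k|\le2M\sqrt{2Dk\ell}.$$

The total failure probability over $i,k,h,v$ is at most $4nT9^De^{-\ell}=\alpha/4$. When no failure occurs, (7) and $8\sqrt2/3<4$ give $\|S_k\|\le4M\sqrt{k\ell}$ and $\|e_k\|\le4M\sqrt{Dk\ell}$. By (5), $\mathcal E$ holds. ∎

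## B Proof of Lemma 2

On $\mathcal E$ we have $S_k\succeq-\frac{\eta_k}{2}I$, so

$$\Sigma_k\succeq\Big(\lambda+\frac{\eta_k}2\Big)I+\sum_{j<k}x_jx_j^\top\succeq\frac{\lambda+2\eta_k}{4}\,I. \tag{8}$$

By the definition of $\hat\theta_k$,

$$\Sigma_k(\hat\theta_k-\theta^\star)=e_k-S_k\theta^\star-(\lambda+\eta_k)\theta^\star.$$

The right side has Euclidean norm at most $\sqrt D(\lambda+2\eta_k)$. Hence (8) and (5) give

$$\|\hat\theta_k-\theta^\star\|_{\Sigma_k}=\|\Sigma_k(\hat\theta_k-\theta^\star)\|_{\Sigma_k^{-1}}\le2\sqrt{D(\lambda+2\eta_k)}\le\beta_k/4.$$

Write $\varphi=\phi_{V^i_{k,h+1}}(s,a)$. Before clipping, $Q^i_{k,h}(s,a)$ exceeds $(r^i_{k,h}+\mathbb P_hV^i_{k,h+1})(s,a)$ by

$$\langle\hat\theta_k-\theta^\star,\varphi\rangle+\beta_k\|\varphi\|_{\Sigma_k^{-1}}.$$

By Cauchy–Schwarz, this excess lies between $0$ and $\frac54\beta_k\|\varphi\|_{\Sigma_k^{-1}}$. Clipping preserves both bounds, because $r^i_{k,h}+\mathbb P_hV^i_{k,h+1}$ takes values in $[0,H+1-h]$. ∎

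## C Proof of Lemma 3

Let $A_k=4\bar\lambda H^2I+\sum_{j<k}x_jx_j^\top$ and $z_k=x_k^\top A_k^{-1}x_k\le1/4$. Since $\ell\ge D$, conditions (4) and (5) give $\eta_k/2\ge4\bar\lambda H^2$. Thus $\Sigma_k\succeq A_k$ by (8).

We have $\det A_{k+1}=(1+z_k)\det A_k$ and $z_k\le(1+z_k)\log(1+z_k)\le\frac54\log(1+z_k)$. Every eigenvalue of $A_{K+1}$ is at most $(4\bar\lambda+K)H^2$. Therefore

$$\sum_{k=1}^K\|x_k\|^2_{\Sigma_k^{-1}}\le\sum_{k=1}^Kz_k\le\frac54\log\frac{\det A_{K+1}}{\det A_1}\le\frac54D\log(1+K/\lambda).$$

The claim follows from Cauchy–Schwarz and $(5/4)^3<2$. ∎

## D Proof of Theorem 1

**Step 1: Bounded noise suffices.** The algorithm draws $nTD(D+3)/2\le2nTD^2$ noise entries. Replace each entry $w$ by $w\mathbf 1\{|w|\le M\}$, keeping all other randomness the same. The new law is symmetric and supported on $[-M,M]$. By (4), the two runs coincide except with probability $\alpha/4$. It thus suffices to prove (6) for bounded noise with failure probability $3\alpha/4$.

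**Step 2: Optimism.** Work on $\mathcal E$. By Lemma 2,

$$V^i_{k,h}(s)\ge\max_a\big(r^i_{k,h}+\mathbb P_hV^i_{k,h+1}\big)(s,a).$$

Backward induction on $h$ gives $V^i_{k,h}\ge V^{\star,i}_{k,h}$. Setting $\Delta^i_{k,h}=V^i_{k,h}-V^{\pi_k,i}_{k,h}$, we obtain $R_K\le\frac1n\sum_{i,k}\Delta^i_{k,1}(s_{k,1})$.

**Step 3: Telescoping.** Let $g^i_{k,h}$ be the summand of $G_K$, and put

$$m^i_{k,h}=\mathbb P_h\Delta^i_{k,h+1}(s_{k,h},a_{k,h})-\Delta^i_{k,h+1}(s_{k,h+1}).$$

The Bellman equation of $\pi_k$ and the upper bound in Lemma 2 give

$$\Delta^i_{k,h}(s_{k,h})-\Delta^i_{k,h+1}(s_{k,h+1})\le\tfrac54\beta_K\|x^i_{k,h}\|_{(\Sigma^i_{k,h})^{-1}}+m^i_{k,h}+g^i_{k,h}.$$

Sum over $k,h$, average over $i$, and apply Lemma 3. Since $\Delta^i_{k,H+1}=0$,

$$\frac1n\sum_{i,k}\Delta^i_{k,1}(s_{k,1})\le H\beta_K\sqrt{2DK\log(1+K/\lambda)}+\sum_{k,h}\frac1n\sum_im^i_{k,h}+G_K. \tag{9}$$

On every outcome, $\Delta^i_{k,h+1}$ is fixed before episode $k$ and takes values in $[-H,H]$. The $T$ variables $\frac1n\sum_im^i_{k,h}$, in time order, are therefore martingale differences bounded by $2H$. By (3), their sum is at most $2H\sqrt{2T\log(2/\alpha)}$ except with probability $\alpha/2$. Together with Lemma 1, this proves (6) with failure probability at most $3\alpha/4$. ∎

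## E Proof of Theorem 2

Take $M=7\sigma L$. The first part of (4) follows from the lower bound on $\sigma$. For the second, $L\ge1$ and $n\le D$ give

$$\nu(|w|>M)\le e^{1-7L}\le e^{-3}e^{-3L}\le\frac18\Big(\frac\alpha{DT}\Big)^3\le\frac{\alpha}{8nD^2T}.$$

Next, $\ell\le D\log9+\log16+L\le6DL$. Hence $8M\sqrt{k\ell}\le56\sqrt6\,\sigma L^{3/2}\sqrt{kD}\le\eta_k$. Finally, $\lambda\le\sigma\sqrt D$ gives

$$8\sqrt{D(\lambda+2\eta_k)}\le8\sqrt{281}\,D^{3/4}\sqrt\sigma\,k^{1/4}L^{3/4}\le\beta_k.$$

So (5) holds. Substituting $\beta_K$ and $K=T/H$ in (6) gives the rate. ∎

## F Proofs for the Action Rules

### F.1 Proof of Proposition 1

Take one state, $H=1$, $d=1$, $\phi=\theta^\star=(1,0)$, and two agents with actions $\{1,2\}$. Both receive the reward

$$\psi(1,1)=1,\qquad\psi(1,2)=\tfrac14,\qquad\psi(2,1)=\psi(2,2)=\tfrac12.$$

Use $\psi$ as the scalar reward feature, step sizes $1/k$, and the consensus matrix with all entries $1/2$. The source's assumptions hold with true reward parameter $1$.

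Under the source's reward update (its equation 4), both agents hold the estimate $w_k\psi$, where

$$w_1=0,\qquad w_{k+1}=w_k+\tfrac1k(1-w_k)\,\psi(a_{k,1})^2.$$

Thus $1/16\le w_k\le1$ for $k\ge2$. Since $V^i_{k,2}=0$, we have $Q^i_{k,1}=w_k\psi$ regardless of the noise and the radius.

For $k\ge2$, the worst-case values of agent 1's two actions are $w_k/4$ and $w_k/2$, so it plays action 2. The episode then contributes $w_k/2\ge1/32$ to $R_K$, and in every episode the contributions to $R_K$ and $G_K$ coincide. The right side of (1) is $\widetilde O(K^{3/4})$, so (1) fails for large $K$. ∎

### F.2 Proof of Proposition 2

Lemmas 1–3 and Steps 1 and 3 of Appendix D use only two properties of $V^i_{k,h}$: it is fixed before episode $k$, and it takes values in $[0,H+1-h]$. Both hold under the team rule, which also makes $G_K=0$.

To replace Step 2, let a bar denote the average over agents. On $\mathcal E$, Lemma 2 gives

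$$\bar V_{k,h}(s)=\max_a\bar Q_{k,h}(s,a)\ge\max_a\big(\bar r_{k,h}+\mathbb P_h\bar V_{k,h+1}\big)(s,a).$$

The value of a policy is linear in the rewards. Backward induction therefore gives $\bar V_{k,1}\ge\frac1n\sum_iV^{\pi,i}_{k,1}$ for every joint policy $\pi$. The quantity in the proposition is thus at most the left side of (9), and Step 3 completes the proof. ∎
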